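# The Price of Screening in Meta Fusion: When the Worst Students Are the Best Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Fusion trains a cohort of students on different combinations of modalities and latent dimensions. It ranks them by their performance when trained alone and lets only the best ones teach. We ask what this screening costs, and answer the question for linear students on two redundant Gaussian modalities. Suppose that $p$ latent features leave an approximation error of order $p^{-s}$, where $0<s<1$, and put $\beta=s/(1+s)$. Independent training has excess risk of order $n^{-\beta}$. Learning from the top of the ranking cannot beat $n^{-\beta-\beta^2}$, up to logarithms, for any cut-off, penalty or committee. Learning from the *bottom* of the ranking attains $n^{-\beta-\beta^2-\beta^3-\cdots}=n^{-s}$ up to one logarithm, and this is the minimax rate even with noiseless labels. We also find the whole trade-off. If teachers must have initial excess risk $O(n^{-\gamma})$, with $0<\gamma\le\beta$, the best risk over all divergence weights has exact order $n^{-s(1-\beta\gamma)}$. Stricter screening therefore gives a strictly worse exponent.

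## 1 Introduction

Different measurements of one subject often carry the same signal together with unrelated nuisance variation. A model can fit label noise through the nuisance variation of its own modality, but a model on another modality will rarely reproduce that fit. This is one reason to train multimodal predictors to agree.

Meta Fusion, proposed by Liang, Qu and Shahbaba [1], encourages agreement within a cohort of student models of varying size. To guard against negative transfer, it first trains every student alone and admits only the top performers as teachers.

### 1.1 Key question: who should teach?

An experiment in [1] compares learning from the best cluster of students with learning from the worst, and favors the best. A student can rank poorly for two reasons, however: its representation may miss the signal, or it may be rich enough to overfit. The initial loss does not distinguish them.

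**Can it be better to learn from the worst students?** If so, one would like to know whether the gain is a constant factor or a faster rate.

**Can the rest of the pipeline compensate for screening?** Rejected students still learn from the teachers and may enter the final committee. With well-chosen weights, they might recover whatever screening has lost.

### 1.2 Main contribution

We answer both questions in a latent factor model where either modality determines the regression function. The table lists the excess risks, with $\beta=s/(1+s)$.

| Teachers | Excess risk | Result |
|---|---|---|
| None | $\asymp n^{-\beta}$ | Theorem 3 |
| Top of the ranking, any cut-off | $\gtrsim n^{-\beta-\beta^2}/\log^6 n$ | Theorem 4 |
| Initial risk $O(n^{-\gamma})$, best weights | $\asymp n^{-s(1-\beta\gamma)}$ | Theorem 3 |
| Bottom of the ranking | $\lesssim n^{-s}\log n$ | Corollary 1 |
| The two largest unimodal students | $\asymp n^{-s}$, minimax optimal | Corollary 1, Theorem 2 |

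For $s$ near one, the exponents for no teachers, the best teachers and the worst teachers approach $1/2$, $3/4$ and $1$. The optimal teachers are inconsistent when trained alone, and no unlabeled data are used. The lower bounds in Theorems 3 and 4 hold for every distribution in the model, even when an oracle tunes the penalty and the committee.

### 1.3 Organization

Section 2 discusses earlier work. Section 3 specifies the cohort and its training. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A1.

## 2 Related work

### 2.1 Agreement between views

Agreement underlies co-training [2], co-regularization [3, 4], deep mutual learning [5] and cooperative learning [6]. Kakade and Foster [7] show that shrinkage along canonical correlation directions reduces variance when each view nearly suffices. They take those directions as known, for instance from unlabeled data. Our Theorem 1 rests on the same spectral idea, applied within the labeled sample. The theory in [1] treats two fixed students and the derivative of their risk at zero penalty, so it does not address screening.

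### 2.2 Teacher quality in distillation

More accurate teachers need not produce better students, and chains of intermediate teachers can help [8, 9]. Jo and Um [10] prove that teacher risk does not determine whether cross-modal distillation helps a given student. Li and Cai [11] also argue against choosing supervisors by accuracy.

Dong et al. [12] show that teacher variance outside the student's feature space is reduced by the ratio of the student's dimension to the number of pseudo-labels. Our Proposition 2 iterates this effect on a single sample. In random feature ridge regression, Wu et al. [13] show that an inconsistent teacher can suffice for the minimax rate of noisy regression, given fresh unlabeled inputs. In their setting, the student cannot improve on the exponent of an optimally tuned teacher.

These works show that a poor teacher can be as good as an accurate one, or better. We show that poor teachers can be *necessary* for the optimal exponent, and we determine the loss at each polynomial level of teacher accuracy.

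## 3 Methodology

### 3.1 Constructing the student cohort

We observe $n$ independent training copies of $(X,Z,Y)$ and $n$ further copies for validation. The modalities $X=(X_1,X_2,\dots)$ and $Z=(Z_1,Z_2,\dots)$ are sequences of standardized features. An extractor keeps the first $p$ of them, where $p$ lies in
$$
\mathcal G=\{0\}\cup\{\text{powers of two in }[\log n,\ n/100]\}.
$$
Let $\bar p=\max\mathcal G$. The cross-modal pairing of [1] gives the cohort $\mathcal P=\mathcal G^2\setminus\{(0,0)\}$, of size $N=O(\log^2 n)$.

Student $I=(p,q)$ is a linear predictor in $(X_{\le p},Z_{\le q})$ and has dimension $p_I=p+q$. It is *unimodal* if $pq=0$. Its design matrix is $\mathbf V_I$, and $P_I$ is the orthogonal projection onto the columns of $\mathbf V_I$.

### 3.2 Training the student cohort

Given a penalty $\rho\ge0$ and divergence weights $d_{I,J}\ge0$, student $I$ chooses its fitted values $\widehat{\mathbf Y}_I$ to minimize
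$$
\|\mathbf Y-\widehat{\mathbf Y}_I\|^2+\rho\sum_{J\ne I}d_{I,J}\|\widehat{\mathbf Y}_I-\widehat{\mathbf Y}_J\|^2 .
$$
The trained cohort therefore satisfies
$$
\widehat{\mathbf Y}_I=P_I\,\frac{\mathbf Y+\rho\sum_{J\ne I}d_{I,J}\widehat{\mathbf Y}_J}{1+\rho\sum_{J\ne I}d_{I,J}},\qquad I\in\mathcal P. \tag{1}
$$
The right side is a contraction in the norm $\max_I\|\widehat{\mathbf Y}_I\|$, so the solution is unique. We write $f_I$ for the resulting predictor and $f_I^0$ for the initial predictor, trained with $\rho=0$.

A *teacher set* $\mathcal S$ specifies the weights $d_{I,J}=\mathbb 1\{J\in\mathcal S\}$. Meta Fusion takes $\mathcal S$ to be the best K-Means clusters of the initial validation losses. Clusters on a line are intervals, so this set consists of the $j$ best students for some $j$.

### 3.3 Aggregating the student cohort

A *committee* is a predictor $\sum_I w_If_I$, where $w$ is a probability vector. This covers the best single student, weighted averaging, and the greedy ensemble selection [14] used in [1].

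## 4 Theoretical properties

### 4.1 Notations

Boldface denotes training vectors and matrices. We write $\langle x,y\rangle_n=x^\top y/n$, with norm $\|\cdot\|_n$, and $P_I^\perp=\mathrm{Id}-P_I$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the constants in the assumptions and in the statement at hand. "With high probability" means with probability tending to one.

### 4.2 Main results

Both modalities contain a common latent factor $V$ and are otherwise independent. This resembles the simulations with independent modalities in [1], with label noise added.

**Assumption 1.** For unknown unit vectors $a,b\in\ell^2$ and a fixed $\sigma>0$,
$$
X=aV+\tilde X,\qquad Z=bV+\tilde Z,\qquad Y=V+\sigma\xi,
$$
where $V,\xi\sim N(0,1)$, $\tilde X\sim N(0,\mathrm{Id}-aa^\top)$ and $\tilde Z\sim N(0,\mathrm{Id}-bb^\top)$ are independent.

Each modality then has independent standard normal features, and $V=a^\top X=b^\top Z$.

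**Assumption 2.** There are $s\in(0,1)$ and $c_0,C_0>0$ such that, for $p=1,2,4,\dots$, both $\sum_{p<j\le2p}a_j^2$ and $\sum_{p<j\le 2p}b_j^2$ lie in $[c_0p^{-s},C_0p^{-s}]$.

Put $\beta=s/(1+s)<1/2$. The excess risk of a predictor at a fresh test point, given the observed data, is
$$
R(f)=\mathbb E_*\{f(X_*,Z_*)-V_*\}^2 .
$$
The *approximation error* $\epsilon_I$ is the smallest excess risk among linear predictors in the features of $I$. Lemma A2 shows that, with high probability,
$$
\epsilon_I\asymp p_I^{-s},\qquad R(f_I^0)\asymp p_I^{-s}+p_I/n\qquad\text{for all }I. \tag{2}
$$
The top performers thus have dimension of order $n^{1-\beta}$ and risk of order $n^{-\beta}$. The worst have dimension of order $n$ and risk bounded away from zero.

Our starting point is that, for any teacher set, all students fit the same transformed labels.

**Proposition 1.** *For a teacher set $\mathcal S$, let $A=\sum_{J\in\mathcal S}P_J^\perp$ and $T=(\mathrm{Id}+\rho A)^{-1}$. Then $\widehat{\mathbf Y}_I=P_IT\mathbf Y$ for every $I\in\mathcal P$.*

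The first theorem bounds the risk through the teachers' approximation errors alone. Their variance, which can dominate the initial ranking, does not appear.

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability $1-O(1/n)$. For every teacher set $\mathcal S$ containing a unimodal student of each modality, every $\rho>0$ and every $I$,*
$$
R(f_I)\le C\big(\epsilon_I+\rho^2\epsilon_{\mathcal S}^2+\rho^{-2}\big),\qquad\text{where }\ \epsilon_{\mathcal S}=\sum_{J\in\mathcal S}\epsilon_J .
$$

This suggests reversing the screening. Form $\mathcal S_{\rm low}$ by admitting students in *decreasing* order of initial validation loss, and stop once it contains a unimodal student of each modality.

**Corollary 1.** *Under the same assumptions, the following hold with high probability.*

1. *For $\mathcal S=\{(\bar p,0),(0,\bar p)\}$ and $\rho=n^{s/2}$, both teachers have excess risk at most $Cn^{-s}$.*
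2. *Take $\mathcal S=\mathcal S_{\rm low}$. Run ensemble selection with equal weights, starting from the best single student, and choose $\rho$ by validation among the powers of two in $[1,n]$. The result has excess risk at most $Cn^{-s}\log n$.*

The second procedure needs no knowledge of $s$ or $\sigma$. No method has a better exponent, even if the label noise is removed.

**Theorem 2.** *Fix $s,c_0,C_0$ for which Assumption 2 can be satisfied. For large $n$, every estimator $\hat f$, linear or not, based on $(\mathbf X,\mathbf Z,\mathbf Y)$ and the noiseless labels $\mathbf V$ satisfies*
$$
\sup_{a,b}\ \mathbb E\,R(\hat f)\ge cn^{-s}.
$$

We now turn to accurate teachers. The next result shows what they can achieve through one-way teaching.

**Proposition 2.** *Fix $\beta=\gamma_1>\dots>\gamma_k>0$ with $\gamma_j\ge\beta\gamma_{j-1}$. Let $I_1,\dots,I_k$ be unimodal students of alternating modalities, where $I_j$ has the largest dimension $p_j\in\mathcal G$ not exceeding $n^{1-\gamma_j}$. Set $\rho=n$ and $d_{I_j,I_{j-1}}=1$, with all other weights zero. Under Assumptions 1 and 2, with high probability,*
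$$
R(f_{I_j})\le Cn^{-s(1-\gamma_j)},\qquad j=1,\dots,k.
$$

For $\gamma_j=\beta^j$ the exponent is $\beta+\dots+\beta^j$. Accuracy improves along the chain, while the *initial* risks, of order $n^{-\gamma_j}$, get worse. Screening cuts such a chain short, and our main result shows that no other choice of weights avoids this loss.

Let $R^*(\ell)$ be the infimum of the excess risk over all penalties, all committees, and all weights such that $d_{I,J}=0$ whenever $R(f_J^0)>\ell$. These choices may depend on the data and on the true distribution. The case $\ell=0$ is independent training.

**Theorem 3.** *Under Assumptions 1 and 2, fix $\gamma\in(0,\beta]$ and a sufficiently large constant $K$. With high probability,*
$$
R^*(0)\asymp n^{-\beta},\qquad R^*(Kn^{-\gamma})\asymp n^{-s(1-\beta\gamma)} .
$$

In this range, screening at level $\ell$ multiplies the minimax risk by $\ell^{-s\beta}$. Teachers within a constant factor of the best correspond to $\gamma=\beta$, where the exponent is $s(1-\beta^2)=\beta+\beta^2$.

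One might hope to repair the rule of [1] with a more generous cut-off. This fails because the top performers remain teachers and pass on their approximation error.

**Theorem 4.** *Under Assumptions 1 and 2, the following holds with high probability. For every $j$, let $\mathcal S$ consist of the $j$ students with the smallest initial validation loss. Then, for every $\rho\ge0$, every committee has excess risk at least*
$$
c\,n^{-\beta-\beta^2}/\log^6n .
$$

Taking $j=N$ covers ordinary mutual learning, in which everyone teaches. Compared with any cut-off, reversing the ranking gains a factor of at least $n^{s\beta^2}$, up to logarithms.

## 5 Discussion

The initial loss is the sum of an approximation error and an estimation error. With redundant modalities, mutual learning can remove the second while passing on the first. Ranking by their sum then rejects the teachers needed for the optimal rate. Proposition 2 suggests that teachers are better judged after information has been shared.

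This does not conflict with the experiment in [1], where one modality is only weakly informative. Students confined to such a modality rank poorly because they miss the signal, and Theorem 1 gives no reason to learn from them.

Our results are asymptotic, and we report no experiments. They concern squared loss and a single shared factor, and they do not cover complementary modalities. Theorems 3 and 4 use nonnegative committee weights, so stacking with signed weights remains open. We also do not know whether $\beta+\dots+\beta^k$ is the best exponent among all acyclic teaching graphs whose paths contain at most $k$ students.

## A1 Proofs

### A1.1 Notations

Let $\mathcal H$ be the span of $V,X_{\le\bar p},Z_{\le\bar p}$, with the $L^2$ norm. It is the orthogonal sum of $\mathbb RV$, the span $\mathcal H_X$ of $\tilde X_{\le\bar p}$, and the span $\mathcal H_Z$ of $\tilde Z_{\le\bar p}$. In particular,
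$$
R(u^\top X+v^\top Z)=(a^\top u+b^\top v-1)^2+\|u-(a^\top u)a\|^2+\|v-(b^\top v)b\|^2. \tag{A1}
$$
For $h\in\mathcal H$, the vector of its training values is $\mathbf h$.

We use three standard Gaussian bounds (see [15] for the first).

- For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt d+x)$ with probability at least $1-2e^{-x^2/2}$.
- For a fixed matrix $B$ and a standard Gaussian vector $g$, we have $\|Bg\|\le\|B\|_F+x\|B\|_{\rm op}$ with probability at least $1-e^{-x^2/2}$.
- We have $\chi^2_d/d\in[3/4,5/4]$ with probability at least $1-2e^{-cd}$.

### A1.2 Additional Technical Results

**Lemma A1.** *With probability at least $1-2e^{-cn}$, all $h\in\mathcal H$ satisfy $\frac12\|h\|^2\le\|\mathbf h\|_n^2\le2\|h\|^2$.*

*Proof.* Apply the singular value bound to an orthonormal basis of $\mathcal H$, whose dimension is at most $n/50+1$. ∎

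Except in the proof of Theorem 2, we work on this event, which does not involve $\boldsymbol\xi$. On it, the excess risk of a committee is within a factor of two of its in-sample error $\|\mathbf f-\mathbf V\|_n^2$. Also $\epsilon_I/2\le\|P_I^\perp\mathbf V\|_n^2\le2\epsilon_I$.

**Lemma A2.** *With high probability, (2) holds.*

*Proof.* Put $\epsilon_{(p,0)}=1-\|a_{\le p}\|^2$ and $\epsilon_{(0,q)}=1-\|b_{\le q}\|^2$. For $I=(p,q)$, Gaussian conditioning gives the approximation error and the best predictor:
$$
\frac1{\epsilon_I}=\frac1{\epsilon_{(p,0)}}+\frac1{\epsilon_{(0,q)}}-1,\qquad
f_I^*=\frac{\epsilon_I}{\epsilon_{(p,0)}}a_{\le p}^\top X_{\le p}+\frac{\epsilon_I}{\epsilon_{(0,q)}}b_{\le q}^\top Z_{\le q}. \tag{A2}
$$
Assumption 2 now yields $\epsilon_I\asymp p_I^{-s}$.

The residual $Y-f_I^*$ is independent of the features of $I$. Hence $n\|\mathbf f_I^0-\mathbf f_I^*\|_n^2\sim(\sigma^2+\epsilon_I)\chi^2_{p_I}$. Moreover $R(f_I^0)=\epsilon_I+\|f_I^0-f_I^*\|^2$. Since $p_I\ge\log n$, Lemma A1 and a union bound over the $N$ students finish the proof. ∎

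**Lemma A3.** *Let $L$ be the mean squared validation loss. Consider $\exp(O(\log^2n))$ linear predictors in $(X_{\le\bar p},Z_{\le\bar p})$ that are independent of the validation data. With high probability, all of them satisfy*
$$
\tfrac12R(f)\le L(f)-L(V)\le2R(f).
$$

*Proof.* We have $L(f)-L(V)=\|f-V\|_{\rm val}^2-2\sigma\langle\xi,f-V\rangle_{\rm val}$. The first term is distributed as $R(f)\chi_n^2/n$. When it is at most $5R(f)/4$, the second is conditionally centered Gaussian with variance at most $5\sigma^2R(f)/n$. The failure probability is therefore at most $2e^{-cn}+2e^{-cnR(f)}$. Since $R(f)\ge\epsilon_{(\bar p,\bar p)}\ge cn^{-s}$, a union bound applies. ∎

**Lemma A4.** *Suppose $\mathcal S$ contains $(p,0)$ and $(0,q)$. The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $A$ satisfy*
$$
\tfrac14\big(1-\|a_{\le p}\|\,\|b_{\le q}\|\big)\le\lambda_1\le4\epsilon_{\mathcal S},\qquad\lambda_2\ge\tfrac14 .
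$$
*The component $\mathbf V'$ of $\mathbf V$ orthogonal to the first eigenvector satisfies $\|\mathbf V'\|_n^2\le8\epsilon_{\mathcal S}$, and*
$$
\|(\mathrm{Id}-T)\mathbf V\|_n^2\le32\rho^2\epsilon_{\mathcal S}^2+8\epsilon_{\mathcal S}. \tag{A3}
$$

*Proof.* The matrix $A$ preserves $\{\mathbf h:h\in\mathcal H\}$ and equals $|\mathcal S|\,\mathrm{Id}$ on its orthogonal complement. Let $\Pi,\Pi'$ be the $L^2$ projections onto the feature spans of the two students. By Lemma A1,
$$
\langle\mathbf h,A\mathbf h\rangle_n\ge\tfrac12\big(\|h-\Pi h\|^2+\|h-\Pi'h\|^2\big).
$$
Since $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|=1+\|a_{\le p}\|\|b_{\le q}\|$, the lower bound on $\lambda_1$ follows.

If $h=h_X+h_Z\in\mathcal H_X\oplus\mathcal H_Z$, the two distances are at least $\|h_Z\|$ and $\|h_X\|$. So $\langle\mathbf h,A\mathbf h\rangle_n\ge\frac14\|\mathbf h\|_n^2$. The quadratic form thus obeys this bound on a subspace of codimension one in $\mathbb R^n$, which gives $\lambda_2\ge1/4$.

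Finally, $\langle\mathbf V,A\mathbf V\rangle_n\le2\epsilon_{\mathcal S}$ gives the upper bounds on $\lambda_1$ and $\|\mathbf V'\|_n$. The first eigenvalue of $\mathrm{Id}-T$ is at most $\rho\lambda_1$ and the others are at most one. This proves (A3). ∎

### A1.3 Proofs of Main Results

**Proof of Proposition 1.** The vector $t=T\mathbf Y$ satisfies $(1+\rho|\mathcal S|)t=\mathbf Y+\rho\sum_{J\in\mathcal S}P_Jt$. Apply $P_I$, and cancel $\rho P_It$ from both sides if $I\in\mathcal S$. This shows that the vectors $P_It$ solve (1). ∎

**Proof of Theorem 1.** With probability $1-O(1/n)$, we have $\|\boldsymbol\xi\|_n\le2$ and $|\langle\mathbf V,\boldsymbol\xi\rangle_n|\le n^{-1/2}\log n$. Let $e$ be the first eigenvector of $A$, normalized so that $\|e\|_n=1$ and $\langle e,\mathbf V\rangle_n\ge0$. By Lemma A4, it is within $C\sqrt{\epsilon_{\mathcal S}}$ of $\mathbf V/\|\mathbf V\|_n$. Since $\epsilon_{\mathcal S}\ge cn^{-s}$,
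$$
\|T\boldsymbol\xi\|_n\le|\langle e,\boldsymbol\xi\rangle_n|+\frac{\|\boldsymbol\xi\|_n}{1+\rho/4}\le C\big(\sqrt{\epsilon_{\mathcal S}}+\rho^{-1}\big).
$$
By Proposition 1,
$$
\widehat{\mathbf Y}_I-\mathbf V=-P_I^\perp\mathbf V-P_I(\mathrm{Id}-T)\mathbf V+\sigma P_IT\boldsymbol\xi. \tag{A4}
$$
Combine this with (A3) and $2\epsilon_{\mathcal S}\le\rho^2\epsilon_{\mathcal S}^2+\rho^{-2}$. ∎

**Proof of Corollary 1.** Part 1 follows from Theorem 1 and $\epsilon_{\mathcal S}\asymp n^{-s}$. The same bound holds in expectation, matching Theorem 2, if a teacher is replaced by zero whenever its coefficient vector has norm above 2.

For part 2, apply Lemma A3 to the initial predictors and to all equally weighted committees, over all teacher sets and all candidate values of $\rho$. There are $O(4^N\log n)$ of these.

Every member of $\mathcal S_{\rm low}$ has initial validation loss at least that of $(\bar p,0)$ or that of $(0,\bar p)$. Its initial excess risk is therefore at least $c$. Because $p_J^{-s}\le(\log n)^{-s}$, (2) forces $p_J\ge cn$. There are $O(\log n)$ such students, so $\epsilon_{\mathcal S}\le Cn^{-s}\log n$.

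Take a candidate $\rho\asymp(n^s/\log n)^{1/2}$. Theorem 1 gives $R(f_{(\bar p,0)})\le Cn^{-s}\log n$. The selected committee has no larger validation loss, so its risk is at most four times as large. ∎

**Proof of Theorem 2.** We use the van Trees argument [16] on the test label. Fix an admissible pair $(a,b)$ and a power of two $p\in[2n,4n)$. Let $D=\{p+1,\dots,2p\}$. As a prior, rotate $a_D$ and $b_D$ by independent uniform rotations. This preserves Assumption 2. Given $\mathbf V$, the labels $\mathbf Y$ carry no further information.

The matrix $\mathbf X$ is standard Gaussian and independent of $a$, and $\mathbf V=\mathbf Xa$. The data therefore determine $a$ except for the component of $a_D$ in $\ker\mathbf X_D$, a space of dimension $d=p-n$. A posteriori, this component is uniform on a sphere of known radius $\tau_X$. Since $\tau_X^2/\|a_D\|^2\sim\mathrm{Beta}(d/2,n/2)$,
$$
\mathbb E\,\tau_X^{-2}=\|a_D\|^{-2}\,\frac{p-2}{d-2}\le Cn^s .
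$$
The same holds for $b$. The pairs $(a,\mathbf X)$ and $(b,\mathbf Z)$ are independent given $\mathbf V$, so the two posteriors are independent.

Given the data, $X_*$ and $Z_*$ are thus conditionally independent given $V_*$, which has the standard normal density $\varphi$. Let $\pi_X$ and $\pi_Z$ be the conditional densities of $V_*$ given the data and one test modality. Its density given the data and both is $\pi\propto\pi_X\pi_Z/\varphi$.

Under $\pi_X$, the variable $V_*$ is a known shift of $\tau_X\chi\,U$. Here $\chi$ is the length of the projection of $X_{*,D}$ onto $\ker\mathbf X_D$, and $U$ has density proportional to $(1-u^2)^{(d-3)/2}$. The Fisher information of $U$ for location is $(d-2)(d-3)/(d-5)$, and $\mathbb E\chi^{-2}=1/(d-2)$. Hence
$$
\mathbb E\{(\log\pi_X)'(V_*)\}^2=\frac{d-3}{d-5}\,\mathbb E\,\tau_X^{-2}\le Cn^s,
$$
and likewise for $\pi_Z$. It follows that $\mathbb E\{(\log\pi)'(V_*)\}^2\le Cn^s$.

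The density $\pi$ is continuously differentiable and compactly supported. Integration by parts gives $\mathbb E[(\hat f-V_*)(\log\pi)'(V_*)]=1$. By Cauchy–Schwarz, the Bayes risk is at least $cn^{-s}$. ∎

**Proof of Proposition 2.** Write $P_j=P_{I_j}$ and $\mathbf h_j=\widehat{\mathbf Y}_{I_j}-\mathbf V$. We show by induction that, with high probability,
$$
\|\mathbf h_j\|_n^2\le Cp_j^{-s},\qquad|\langle\mathbf V,\mathbf h_j\rangle_n|\le Cn^{-\beta}. \tag{A5}
$$
For $j=1$, the first bound follows from (2). For the second, note that $\langle\mathbf V,\mathbf h_1\rangle_n=-\|P_1^\perp\mathbf V\|_n^2+\sigma\langle P_1\mathbf V,\boldsymbol\xi\rangle_n$ and $\beta<1/2$.

For $j>1$, equation (1) gives
$$
\mathbf h_j=-P_j^\perp\mathbf V+P_j\mathbf h_{j-1}+O(1/n),
$$
with the remainder measured in $\|\cdot\|_n$. Suppose $I_j$ uses $X$. After whitening $\tilde Z_{\le p_{j-1}}$, we can write $\mathbf h_{j-1}=\alpha\mathbf V+Gv$. Here $G$ is an $n\times p_{j-1}$ standard Gaussian matrix independent of $(\mathbf X,\mathbf V)$, and $\|v\|^2\le Cp_{j-1}^{-s}$.

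Let $P^+$ project onto the span of $\mathbf V$ and $\mathbf X_{\le p_j}$. With high probability $\|P^+G\|_{\rm op}^2\le Cp_j$. Using $\gamma_j\ge\beta\gamma_{j-1}$,
$$
\|P^+Gv\|_n^2\le C\,p_j\,p_{j-1}^{-s}/n\le Cp_j^{-s}.
$$
Taking the inner product of $\mathbf h_{j-1}$ with $\mathbf V$ gives $|\alpha|\le C(n^{-\beta}+p_j^{-s/2})\le Cp_j^{-s/2}$, because $\beta\ge s/2$. So $\|P_j\mathbf h_{j-1}\|_n^2\le Cp_j^{-s}$, which proves the first bound in (A5). For the second,
$$
\langle\mathbf V,\mathbf h_j\rangle_n=-\|P_j^\perp\mathbf V\|_n^2+\langle\mathbf V,\mathbf h_{j-1}\rangle_n-\langle P_j^\perp\mathbf V,\mathbf h_{j-1}\rangle_n+O(1/n),
$$
and each term is $O(n^{-\beta})$. ∎

**Proof of Theorem 3.**

*Upper bounds.* The bound on $R^*(0)$ follows from (2). For $\ell=Kn^{-\gamma}$, let $k$ be the least integer with $\beta^{k-1}\le\gamma$. Apply Proposition 2 with $\gamma_j=\beta^j$ for $j\le k-2$, $\gamma_{k-1}=\gamma$ and $\gamma_k=\beta\gamma$. By (2), the teachers $I_1,\dots,I_{k-1}$ have initial risk at most $Kn^{-\gamma}$ when $K$ is large.

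*Setup for the lower bounds.* We exhibit a block of coefficients that the teachers cannot help to estimate. By (2), every permitted teacher has dimension at most $m=\lfloor Cn\ell\rfloor$. Its fitted values therefore lie in the column space $\mathcal U$ of $(\mathbf X_{\le m},\mathbf Z_{\le m})$. By (1),
$$
\widehat{\mathbf Y}_I=P_I(c_I\mathbf Y+g_I),\qquad c_I\ge0,\quad g_I\in\mathcal U. \tag{A6}
$$
We use nothing else about the training.

Let $r$ be the least power of two with $r^{1+s}\ge K_1n(m+1)^s$, where the constant $K_1\ge1$ is chosen in Step 1. Then $r\asymp n^{1-\beta\gamma}$, or $r\asymp n^{1-\beta}$ when $\ell=0$. In both cases $mN=o(r)$ and $r=o(n)$. It suffices to show that every committee has risk at least $cr^{-s}$.

Let $D=\{r+1,\dots,2r\}$, so that $\|a_D\|^2\asymp r^{-s}$. Each student uses all of $X_D$ or none of it. Let $\mathcal I$ be the set of those that use it. For $I\in\mathcal I$, let $B_I$ be the $r\times n$ matrix that maps a response vector to its least squares coefficients on $X_D$. Define
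$$
W=\sum_{I\in\mathcal I}B_I\,\mathcal U\subset\mathbb R^D,\qquad\dim W\le2mN=o(r).
$$

*Step 1: with high probability, $\operatorname{dist}(a_D,W)\ge\|a_D\|/2$.* This is trivial if $m=0$. If $I=(p,q)\in\mathcal I$ has $q\ge m$, then $B_I\,\mathcal U=\{0\}$. So $W$ is a function of $(\mathbf X,\mathbf Z_{\le m})$ alone.

Given $X$, the vector $Z_{\le m}$ is Gaussian with mean $b_{\le m}a^\top X$ and covariance $\mathrm{Id}-b_{\le m}b_{\le m}^\top$. Let $\mathbb P_0$ be the law in which this mean is replaced by $b_{\le m}(a^\top X-a_D^\top X_D)$. Under $\mathbb P_0$, the block $\mathbf X_D$ is independent of all other columns. Rotating that block rotates $W$, so the law of $W$ is rotation invariant. Since $\dim W=o(r)$, the bad event has $\mathbb P_0$-probability at most $e^{-c_1r}$ for large $n$, with $c_1$ an absolute constant.

The likelihood ratio of the true law to $\mathbb P_0$ has second moment $(1-2\nu)^{-n/2}$ under $\mathbb P_0$, where
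$$
\nu=\frac{\|a_D\|^2\|b_{\le m}\|^2}{1-\|b_{\le m}\|^2}\le C\Big(\frac mr\Big)^s\le\frac{Cr}{K_1n}.
$$
For large $n$, this moment is at most $e^{2n\nu}$. By Cauchy–Schwarz, the bad event has true probability at most $\exp(Cr/K_1-c_1r/2)$. This tends to zero when $K_1$ is large.

*Step 2: with high probability, $\|B_I\mathbf Y\|\le C\sqrt{r/n}$ for all $I\in\mathcal I$.* Let $\Sigma_I$ be the feature covariance of $I=(p,q)$. The $X$ block of $\Sigma_I^{-1}$ is $(\mathrm{Id}-\|b_{\le q}\|^2a_{\le p}a_{\le p}^\top)^{-1}$. By Lemma A1,
$$
B_IB_I^\top=\big[(\mathbf V_I^\top\mathbf V_I)^{-1}\big]_{DD}\preceq\frac2n\Big(\mathrm{Id}+\frac{a_Da_D^\top}{\epsilon_{(p,0)}}\Big).
$$
Since $r^{1+s}\ge n$, we have $\|a_D\|^2/\epsilon_{(p,0)}\le C(n/r)^s\le Crn^{s-1}$. Thus
$$
\|B_I\|_F^2\le Cr/n,\qquad\|B_I\|_{\rm op}^2\log^2n=o(r/n).
$$
Write $\mathbf Y=\mathbf f_I^*+\mathbf e_I$, where $\mathbf e_I$ is independent of $\mathbf V_I$ and has independent $N(0,\sigma^2+\epsilon_I)$ entries. By (A2), $\|B_I\mathbf f_I^*\|\le\|a_D\|\le C\sqrt{r/n}$. Gaussian concentration given $\mathbf V_I$, with $x=\log n$, bounds $\|B_I\mathbf e_I\|$ by the same order for all $I$.

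*Step 3: the students' errors from label noise share a direction.* Let $Q$ project $\mathbb R^D$ onto the orthogonal complement of the span of $W$, $a_D$ and all the vectors $B_I\mathbf V$. Then $Q$ is independent of $\boldsymbol\xi$ and has rank at least $r/2$. Put $z=Q\mathbf X_D^\top\boldsymbol\xi$. As $\|\mathbf X_D\|_{\rm op}^2\le2n$, we have $\|z\|\le2\sqrt{nr}$ with high probability. Moreover,
$$
z^\top B_I\mathbf Y=\sigma\,\boldsymbol\xi^\top\mathbf X_DQB_I\boldsymbol\xi .
$$
Because $B_I\mathbf X_D=\mathrm{Id}$, this quadratic form has conditional mean $\sigma\operatorname{rank}Q$. Its conditional variance is at most $2\sigma^2\|\mathbf X_DQB_I\|_F^2\le Cr$. Chebyshev's inequality and $N=o(r)$ give, with high probability,
$$
z^\top B_I\mathbf Y\ge\sigma r/4\qquad\text{for all }I\in\mathcal I.
$$

*Step 4: conclusion.* Work on the events of Steps 1–3 and on their counterparts with $X$ and $Z$ exchanged. None of them depends on the weights, the penalty or the committee.

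Let a committee $u^\top X+v^\top Z$ have risk $\eta^2\le1/9$. By (A1) and symmetry, we may assume that $\alpha=a^\top u\ge1/3$. Also $\|u_D-\alpha a_D\|\le\eta$. By (A6),
$$
u_D=\sum_{I\in\mathcal I}w_Ic_IB_I\mathbf Y+\omega,\qquad\omega\in W.
$$
Put $\kappa=\sum_{I\in\mathcal I}w_Ic_I$. The vector $z$ is orthogonal to $\omega$ and $a_D$, so Step 3 gives
$$
\kappa\sigma r/4\le z^\top(u_D-\alpha a_D)\le2\eta\sqrt{nr}.
$$
Step 2 then gives $\|u_D-\omega\|\le C\kappa\sqrt{r/n}\le C\eta$. Finally, Step 1 gives
$$
\|a_D\|/6\le\|\alpha a_D-\omega\|\le C\eta .
$$
Hence $\eta^2\ge cr^{-s}$. ∎

**Proof of Theorem 4.** Let $\ell=\max_{J\in\mathcal S}R(f_J^0)$, and let $K$ be a large constant. If $\ell\le Kn^{-\beta}$, Theorem 3 applies. Assume from now on that $\ell>Kn^{-\beta}$.

*Step 1: the teacher set contains two small unimodal students.* By (2), a unimodal student of dimension $m\le n^{1-\beta}$ has initial risk at most $C_1m^{-s}$. Let $m$ be the least nonzero element of $\mathcal G$ with $C_1m^{-s}<\ell/4$. For large $K$ we have $m\le n^{1-\beta}$. Lemma A3 then places both $(m,0)$ and $(0,m)$ in $\mathcal S$.

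Put $\epsilon=m^{-s}$. By minimality, either $m$ is the least nonzero element of $\mathcal G$ or $\ell\le C\epsilon$. In both cases $\epsilon_J\le C\epsilon$ for all $J\in\mathcal S$. Together with Lemma A4, this gives
$$
\epsilon\ge n^{-\beta},\qquad\epsilon_{\mathcal S}\le CN\epsilon,\qquad\frac{\mathrm{Id}}{1+\rho N}\preceq T\preceq\frac{\mathrm{Id}}{1+c\rho\epsilon}. \tag{A7}
$$

*Step 2: uniform control of the noise.* Let $\eta^2=n^{-\beta-\beta^2}/\log^6n$ and $P_w=\sum_Iw_IP_I$. Suppose, for a contradiction, that some committee has $\|P_wT\mathbf Y-\mathbf V\|_n\le\eta/2$. Then $\rho\le n$, since otherwise $\|T\|_{\rm op}=o(1)$.

Round $\rho$ and $w$ to multiples of $n^{-3}$, keeping $w$ a probability vector. Since $\|dT/d\rho\|_{\rm op}\le N$, we still have
$$
\|P_wT\mathbf Y-\mathbf V\|_n\le\eta. \tag{A8}
$$
There are $\exp(O(\log^3n))$ rounded triples $(\mathcal S,\rho,w)$, counting all subsets $\mathcal S$.

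Choose a deterministic $r\in\mathcal G$ of order $\eta^{-2/s}$ such that $e=P_{(r,r)}^\perp\mathbf V$ satisfies $2\eta\le\|e\|_n\le C\eta$. With high probability, for all rounded triples and all $I$,
$$
\sigma|\langle g,P_IT\boldsymbol\xi\rangle_n|\le\eta\|g\|_n\qquad\text{for }g\in\{\mathbf V,e\}, \tag{A9}
$$
$$
\|P_wT\mathbf Y-\mathbf V\|_n\ge\frac{\sigma w_I}{2(1+\rho N)}\sqrt{\frac rn}\qquad\text{if }p_I\ge r. \tag{A10}
$$
To see this, condition on $(\mathbf X,\mathbf Z,\mathbf V)$. Each instance of (A9) fails with probability at most $2e^{-cn\eta^2}$. For (A10), the inequality $P_w\succeq w_IP_I$ shows that $P_wT$ has $r$ singular values of size at least $w_I/(1+\rho N)$. A noncentral chi-square variable stochastically dominates a central one, so each instance fails with probability at most $\mathbb P(\chi_r^2<r/4)\le2e^{-cr}$. Both $n\eta^2$ and $r$ grow polynomially, so a union bound applies.

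*Step 3: the penalty cannot be large.* By (A7)–(A9),
$$
\|\mathbf V\|_n^2-\eta\|\mathbf V\|_n\le\langle\mathbf V,P_wT\mathbf Y\rangle_n\le\frac{\|\mathbf V\|_n^2}{1+c\rho\epsilon}+\eta\|\mathbf V\|_n .
$$
Hence $\rho\epsilon\le C\eta$.

Let $\Delta=\|(\mathrm{Id}-T)\mathbf V\|_n$. Since $\eta\le\sqrt\epsilon$, (A3) gives $\Delta\le CN\sqrt\epsilon$. We also have $\Delta\le\rho\|A\mathbf V\|_n\le C\rho N\sqrt\epsilon$. Thus $(1+\rho)\Delta\le C\rho N\sqrt\epsilon$, and
$$
(1+\rho)(\eta+\Delta)\le CN\eta/\sqrt\epsilon. \tag{A11}
$$

*Step 4: a large student carries too much noise.* Since $\langle e,\mathbf V\rangle_n=\|e\|_n^2$, (A8) gives $\langle e,P_wT\mathbf Y\rangle_n\ge\eta\|e\|_n$. Students $(p,q)$ with $p,q\le r$ have $P_Ie=0$ and contribute nothing to this inner product.

Every other student has $p_I>r$ and $\|P_I^\perp\mathbf V\|_n\le C\eta$. For these students, (A4) and (A9) give
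$$
\langle e,P_IT\mathbf Y\rangle_n\le C(\eta+\Delta)\|e\|_n .
$$
One of them therefore has weight $w_I\ge c\eta/\{N(\eta+\Delta)\}$. Substituting in (A10), and using (A8) and (A11), we obtain
$$
\eta\ge\frac{c}{N^3}\sqrt{\frac{\epsilon r}{n}},\qquad\text{so}\qquad\frac{\eta^2}{r}\ge\frac{c\,n^{-1-\beta}}{\log^{12}n}.
$$
But $\eta^2/r\asymp\eta^{2/\beta}=n^{-1-\beta}/\log^{6/\beta}n$, and $6/\beta>12$. This is a contradiction for large $n$. Every committee therefore has in-sample error at least $\eta^2/4$, and Lemma A1 completes the proof. ∎
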